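# SHORTEST PATHS OR LINEAR PROGRAMMING: A DICHOTOMY FOR MULTIFACILITY MINIMAX LOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multifacility minimax location problem is studied for an arbitrary norm on $\mathbb R^d$. It is known to reduce to shortest paths when the unit ball is a parallelotope. For every other norm, we reduce general linear programming to instances of linear size with at most $d+1$ fixed old facilities. The reduction uses finitely many constants that depend on the norm. It is exact for polyhedral norms, and otherwise preserves accuracy up to a fixed power. For all planar norms and all $\ell_p$ norms, we also determine which alternative holds for each individual set of old facilities. In particular, the three-dimensional rectilinear problem with four old facilities and unit weights is P-complete, and is linear-time equivalent to the feasibility problem of linear programming. If a polygonal norm is part of the input, the planar problem is decidable in strongly polynomial time if and only if that feasibility problem is.

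## 1. Introduction

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a set $A=\{a_1,\dots,a_m\}$ of old facilities. A graph $H$ on the old facilities and $n$ new ones specifies which pairs interact. A *placement* assigns a point $x_p$ to each facility $p$, leaving the old ones where they are. Each edge $e=pq$ has a weight $w_e$, a fixed cost $g_e$ and a distance bound $D_e$, all nonnegative. We consider

$$\text{(P1)}\qquad \text{minimize }\ \max_{e=pq}\,(w_e\|x_p-x_q\|+g_e)\quad\text{subject to }\ \|x_p-x_q\|\le D_e\ \text{ for all } e=pq,$$

and denote its optimal value by $\lambda^*$. For $\lambda\ge\max g_e$, deciding whether $\lambda^*\le\lambda$ amounts to solving

$$\|x_p-x_q\|\le c_e\quad\text{for all } e=pq, \tag{1.1}$$

where $c_e=\min((\lambda-g_e)/w_e,\,D_e)$, or $c_e=D_e$ if $w_e=0$. Let $P(p,q)$ be the shortest path distance in $H$ under the lengths $c_e$. Then (1.1) implies the *separation conditions*

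$$\|a_i-a_j\|\le P(a_i,a_j)\quad\text{for all } i,j. \tag{1.2}$$

Call $A$ *path-determined* if, for every $H$ and all nonnegative lengths, (1.2) implies that (1.1) is solvable. For such a set, $\lambda^*$ is found by a parametric shortest path computation.

Dearing and Francis [3] solved the planar rectilinear problem by network methods. Francis, Lowe and Ratliff [9] proved that the separation conditions are sufficient on trees, for Chebyshev distances, and in the rectilinear plane. Ichimori [11] gave a strongly polynomial shortest path algorithm for the rectilinear plane, and Erkut, Francis and Tamir [8] gave a strongly polynomial algorithm for trees. On a line, without fixed costs or distance bounds, Kyng et al. [15] obtained nearly linear expected time. Euclidean distances and block norms have been treated by nonlinear, conic or linear programming [2, 7, 20]. Krivulin [14] lists three-dimensional rectilinear location among the cases that his shortest-path algebra has yet to reach.

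Theorems of Nachbin [17] and Hanner [10] on intersecting balls show that (1.2) can be insufficient whenever the unit ball is not a parallelotope. They leave open whether a more elaborate network method could replace it. Our aim is to show that any method for the remaining norms, exact or of high accuracy, is also a method for general linear programming.

We call $A$ *universal* if linear programs can be encoded in instances of linear size with old facilities $A$. Section 2 gives the precise definition, including the accuracy required. We prove the following.

(i) If the unit ball is not a parallelotope, some set of at most $d+1$ points is universal. For rational polyhedral norms, the encoding is exact and needs only unit weights (Theorem 2.2 and Corollary 2.1).

(ii) For every planar norm, and for every $\ell_p$ norm with $1\le p\le\infty$ in any dimension, each finite set is either path-determined or universal. A simple geometric test decides which (Theorems 2.2, 3.1 and 3.2).

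(iii) For planar block norms given in the input, a strongly polynomial test for $\lambda^*\le\lambda$ exists if and only if one exists for the feasibility of linear programs (Theorem 3.3).

These are reductions, and they give no unconditional lower bound on time. We do not know whether (ii) extends to all norms in dimension three or more.

The closest results of this type are the reductions of linear programming to two-commodity flow by Itai [12] and by Ding, Kyng and Zhang [4], and to labeling relaxations by Průša and Werner [19]. We use their customary first step, a normal form made of additions. Computing with a network of distance constraints is an idea that goes back to Kempe's linkages [13]. Here there are no rigid bars, since distances are bounded only from above.

Section 2 contains the reduction and the classification of norms. Section 3 treats given sets of old facilities and variable block norms. Section 4 shows the main component of the reduction with explicit numbers.

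## 2. Reduction of Linear Programming to (P1)

Let (P2) be a system in variables $\xi_1,\dots,\xi_N$ consisting of

$$-1\le\xi_a\le1\ \text{ for all } a,\qquad \xi_1=1,\qquad\text{and equations }\ \xi_a+\xi_b=\xi_c .$$

Indices may repeat within an equation. The size $S$ of (P2) is the number of variables plus the number of equations. A *$\delta$-solution* violates no constraint by more than $\delta$.

For an integer system $Mz=b$, let $L$ be the number of rows and columns plus the total number of binary digits of the nonzero entries of $(M,b)$. Let $B\ge2$ be the least power of two that bounds the sum of absolute values in each row of $(M,b)$.

**Lemma 2.1.** Let $R\ge 1$ be a power of two. In time $O(L+\log R)$ one can construct a system (P2) whose solution set is affinely isomorphic to $\{z: Mz=b,\ 0\le z\le R\}$. A $\delta$-solution yields a vector $z$ that violates these constraints by $O(RB^2\delta)$. Moreover, an unsolvable system (P2) has no $\delta$-solution with $\delta<4^{-N-1}$.

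**Proof:** The equation $\xi+\xi=\xi$ produces $0$, with which equalities can be expressed. The equation $\xi+\xi'=\xi_1$, with a new variable $\xi'$, expresses $\xi\ge0$. Repeated halving produces $1/B$ and $1/(RB)$.

Represent $z_j$ by $\zeta_j=z_j/(RB)$, and require $\zeta_j+\zeta_j'=1/B$ with $\zeta_j,\zeta_j'\ge0$. Write each row so that both sides are nonnegative integer combinations of the $\zeta_j$ and $1/(RB)$. Compute the two sides by doubling and adding, and equate them. Every intermediate value is a sum of at most $B$ numbers from $[0,1/B]$, so it lies in $[0,1]$. All auxiliary variables are affine functions of $z$.

In a $\delta$-solution the constants are wrong by at most $\delta$. Each side of a row unfolds into at most $B$ additions, so it is wrong by $O(B\delta)$. This gives the error bound.

Finally, the least $\delta$ admitting a $\delta$-solution is attained at a vertex of a linear program in $N+1$ unknowns. Its data are integers, and the coefficients in each row have absolute sum at most $4$. By Cramer's rule, a positive optimum is at least $4^{-N-1}$. Q.E.D.

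Every subdeterminant of $(M,b)$ is at most $2^L$ in absolute value. Taking $R=2^L$ therefore reduces the feasibility of $Mz=b,\ z\ge0$ to (P2) in time $O(L)$. Optimization reduces to feasibility by adjoining the dual program.

The instances of (P1) that we construct have $g_e=0$ and $D_e=\infty$. We describe them by the *lengths* $c_e=1/w_e$. A placement has cost at most $1+\varepsilon$ exactly when $\|x_p-x_q\|\le(1+\varepsilon)c_e$ on every edge.

**Definition.** The set $A$ is *universal* if there is a constant $C$ with the following property. Given (P2) and $0<\delta\le1/2$, one can construct in $O(S)$ operations an instance with old facilities $A$, together with new facilities $p_1,\dots,p_N$ in it and an affine function $f$. The instance has $O(S)$ new facilities and edges, and at most $C$ distinct weights, all in $[\delta^C,\delta^{-C}]$. When $\xi$ is read from a placement by $\xi_a=f(x_{p_a})$,

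(a) every solution of (P2) is read from some placement of cost at most $1$;

(b) every placement of cost at most $1+\delta^C$ gives a $\delta$-solution.

The construction may use finitely many real constants depending only on the norm and on $A$. The set is *exactly universal* if, in addition, the instance and $f$ do not depend on $\delta$, the weights come from a fixed finite set, and every placement of cost at most $1+\varepsilon$ gives a $C\varepsilon$-solution, for all $\varepsilon\ge0$.

By Lemma 2.1, if $\delta=4^{-N-2}$, then (P2) is solvable if and only if $\lambda^*\le1$.

The geometric ingredient of the reduction is a balance among at least three directions. A *junction* at points $a_1,\dots,a_k$, where $k\ge3$, consists of a point $o$ distinct from them, a subspace $U$, nonzero vectors $u_i\in U$, linear functions $\varphi_i$ and numbers $\mu_i>0$, for $i=1,\dots,k$, satisfying three conditions.

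(J1) $|\varphi_i(z)|\le\|z\|$ for all $z\in\mathbb R^d$.

(J2) $\sum_i\mu_i\varphi_i=0$, and $z\mapsto(\mu_i\varphi_i(z))_i$ maps $U$ onto $\{y\in\mathbb R^k:\sum_i y_i=0\}$.

(J3) There are $K\ge0$ and $0<\alpha\le1$ such that, for $v=u_i$ and for $v=o-a_i$,
$$\|v+z\|\le\varphi_i(v+z)+K\|z\|^{1+\alpha}\quad\text{for all sufficiently small } z\in U.$$

In particular $\varphi_i(v)=\|v\|>0$ for both choices of $v$. The junction is *flat* if $K=0$. We extend the notation to signed indices by $u_{-i}=-u_i$, $\varphi_{-i}=-\varphi_i$ and $\mu_{-i}=\mu_i$.

Fix a junction at points of $A$. The construction uses small numbers $\rho,\sigma>0$ and $\eta\ge0$, to be chosen below. Each new facility $p$ receives a *label* $\pi_p\in U$. For any placement, define $z_p\in\mathbb R^d$ and $y_i(p)$ by

$$x_p=o+\rho\pi_p+\rho\sigma z_p,\qquad y_i(p)=\mu_i\varphi_i(z_p).$$

Wherever $p$ is placed, we have

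$$y_{-i}(p)=-y_i(p),\qquad y_1(p)+\dots+y_k(p)=0. \tag{2.1}$$

There are two kinds of edges. Each has an *intended inequality*.

An *anchor edge* joins $a_i$ to a new facility $q$. Its length is $\varphi_i(o+\rho\pi_q-a_i)+\rho\sigma\eta/\mu_i$, and its intended inequality is $y_i(q)\le0$.

A *link* joins new facilities $p$ and $q$ with $\pi_q-\pi_p=tu_i$, where $t>0$ and $i$ is a signed index. For a chosen $\beta\in\{-1,0,1\}$, its length is $\rho t\varphi_i(u_i)+\rho\sigma(\beta+\eta)/\mu_i$, and its intended inequality is $y_i(q)\le y_i(p)+\beta$.

The instance is assembled as follows. The consequences stated in each step follow from the intended inequalities and (2.1).

**Construction**

**S1. Posts.** A post is a new facility $q$, with any label, joined to $a_1,\dots,a_k$ by anchor edges. Then $y_i(q)=0$ for all $i$.

**S2. Bounds.** To impose $y_i(q)\le\beta$, create a post with label $\pi_q-u_i$ and link it to $q$.

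**S3. Wires.** Let $p$ and $q$ both have label $0$, and let $i,j$ be any signed indices. A wire imposes $y_j(q)\le y_i(p)$.

Call two signed indices adjacent if they have opposite signs and different absolute values. Since $k\ge3$, this adjacency graph is connected. Fix a walk $i=i_1,i_2,\dots,i_r=j$ in it that visits all $2k$ signed indices. Let $t_s$ be the reciprocal of the number of times that $i_s$ occurs in the walk. Then

$$\sum_{s=1}^r t_su_{i_s}=\sum_{l=1}^k(u_l+u_{-l})=0 .$$

We can therefore form a chain $p=q_0,q_1,\dots,q_r=q$, with new inner facilities, whose labels satisfy $\pi_{q_s}-\pi_{q_{s-1}}=t_su_{i_s}$. Link consecutive members with $\beta=0$. On each inner facility $q_s$, impose $y_l(q_s)\le0$ for all signed $l\notin\{\pm i_s,\pm i_{s+1}\}$. These coordinates then vanish. As $i_s$ and $i_{s+1}$ have opposite signs, (2.1) gives $y_{i_s}(q_s)=y_{i_{s+1}}(q_s)$. Consequently

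$$y_j(q)\le y_{i_r}(q_{r-1})=y_{i_{r-1}}(q_{r-1})\le\dots\le y_i(p).$$

**S4. Variables and equations.** For each $\xi_a$, create a facility $p_a$ with label $0$, and read $\xi_a=y_1(p_a)$. Impose $-1\le\xi_a\le1$ and $\xi_1\ge1$ by S2.

For each equation $\xi_a+\xi_b=\xi_c$, create a facility $q$ with label $0$, and impose $y_l(q)=0$ for $|l|>3$. Use six wires to impose

$$y_1(q)=\xi_a,\qquad y_2(q)=\xi_b,\qquad y_{-3}(q)=\xi_c .$$

The equation then follows from (2.1).

**Theorem 2.1.** If there is a junction at points of $A$, then $A$ is universal and is not path-determined. If the junction is flat, then $A$ is exactly universal. If the junction and $\delta$ are rational, so are the weights.

**Proof:** Implied constants depend only on the norm and the junction. Each variable and each equation requires $O(1)$ facilities and edges. The labels, the numbers $t$ and the lengths take only $O(1)$ different values. All lengths are positive when $\rho$, $\sigma$ and $\eta$ are small.

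First consider a placement of cost at most $1+\varepsilon$. For a link $e=pq$, (J1) gives

$$\rho t\varphi_i(u_i)+\rho\sigma\,\frac{y_i(q)-y_i(p)}{\mu_i}=\varphi_i(x_q-x_p)\le(1+\varepsilon)c_e .$$

Thus its intended inequality holds within $\eta+O(\varepsilon/(\rho\sigma))$. The same calculation applies to anchor edges. Each constraint of (P2) was obtained by adding $O(1)$ intended inequalities and using the identities (2.1). Hence

$$\xi\ \text{ is an }\ O\big(\eta+\varepsilon/(\rho\sigma)\big)\text{-solution.} \tag{2.2}$$

Conversely, let $\xi$ solve (P2). Assign the vector $y=0$ to each post, $(\xi_a,-\xi_a,0,\dots,0)$ to $p_a$, and $(\xi_a,\xi_b,-\xi_c,0,\dots,0)$ to the facility of an equation. At an inner facility of a wire, set $y_{i_s}=y_{i_{s+1}}$ equal to the common value at the two ends, and set the other coordinates to zero. All intended inequalities hold.

By (J2), these vectors are realized by points $z_p\in U$ with $\|z_p\|=O(1)$, and with $z_p=0$ at posts. For small $\rho$ and $\sigma$, (J3) gives

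$$\|x_q-x_p\|=\rho t\,\Big\|u_i+\frac{\sigma(z_q-z_p)}{t}\Big\|\le\varphi_i(x_q-x_p)+O(K\rho\sigma^{1+\alpha})$$

on a link, and

$$\|x_q-a_i\|\le\varphi_i(x_q-a_i)+O(K\rho^{1+\alpha})$$

on an anchor edge. In both cases the linear term is at most $c_e-\rho\sigma\eta/\mu_i$.

If $K=0$, take $\eta=0$ and let $\rho=\sigma$ be a small rational constant. The placement has cost at most $1$, and (2.2) proves exact universality.

If $K>0$, fix an integer $h\ge1/\alpha$ and a small rational constant $\kappa$, and put

$$\eta=\kappa\delta,\qquad \sigma=\kappa\eta^h,\qquad \rho=\kappa(\sigma\eta)^h .$$

Both error terms are $O(\kappa^\alpha\rho\sigma\eta)$, which proves (a). For a large constant $C$ we have $\delta^C\le\rho\sigma\eta$, and all weights lie in $[\delta^C,\delta^{-C}]$. Then (2.2) proves (b).

It remains to show that $A$ is not path-determined. Put $r_i=\|o-a_i\|$. Suppose that $r_i+r_j=\|a_i-a_j\|$ for some $i\ne j$. The triangle inequality at $o+z$, together with (J3), gives $(\varphi_i+\varphi_j)(z)\ge-2K\|z\|^{1+\alpha}$ for small $z\in U$. Thus $\varphi_i+\varphi_j$ vanishes on $U$, contrary to (J2).

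One new facility, joined to each $a_i$ by an edge slightly shorter than $r_i$, therefore satisfies (1.2). It cannot be placed, because for every $x$,

$$\sum_i\mu_i\|x-a_i\|\ge\sum_i\mu_i\varphi_i(x-a_i)=\sum_i\mu_ir_i .$$

Q.E.D.

**Theorem 2.2.** Let $\|\cdot\|$ be any norm on $\mathbb R^d$.

(i) If its unit ball is a parallelotope, every finite set is path-determined.

(ii) Otherwise, some set of at most $d+1$ points is universal and not path-determined. If the ball is a polytope, the set can be chosen exactly universal. If it is a rational polytope, the set and the weights can also be chosen rational.

**Proof:** Part (i) is known [9]. In suitable coordinates the norm is the maximum norm. Under (1.2), the coordinates $x_p^l=\min_i(a_i^l+P(a_i,p))$ solve (1.1). Components of $H$ without old facilities are placed at a single point.

For (ii) we use Alexandrov's theorem [1], which states that a convex function has a second-order Taylor expansion almost everywhere. Let $T$ be the set of points at which the norm has such an expansion, and let $\Phi$ be the set of its gradients at these points. Both sets are symmetric about the origin. The gradient $\varphi$ at $u\in T$ has dual norm $1$ and satisfies $\varphi(u)=\|u\|$. Since $T$ is dense,

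$$\|z\|=\sup_{\varphi\in\Phi}\varphi(z)\quad\text{for all } z .$$

Choose one member of each pair $\pm\varphi$ in $\Phi$. If the chosen functions are linearly independent, there are exactly $d$ of them and the ball is a parallelotope. Otherwise take a minimal dependent family $\varphi_1,\dots,\varphi_k$. No two members are proportional, so $3\le k\le d+1$. After changing signs, we have $\sum\mu_i\varphi_i=0$ with all $\mu_i>0$.

Choose $u_i\in T$ with gradient $\varphi_i$, and put $o=0$, $a_i=-u_i$ and $U=\mathbb R^d$. The family has rank $k-1$, which gives (J2). The Taylor expansions give (J3) with $\alpha=1$.

For a polytope, the norm is linear near each point of $T$, so the junction is flat. For a rational polytope all its data can be chosen rational. Theorem 2.1 completes the proof. Q.E.D.

**Corollary 2.1.** Suppose that the unit ball is a rational polytope, and that $A$ is rational and exactly universal with rational weights. Then there is a rational $\gamma>0$ for which the following problem is P-complete, and is equivalent under linear-time reductions to the feasibility problem of linear programming:

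> Given $H$, with all $w_e=1$, $g_e=0$ and $D_e=\infty$, decide whether $\lambda^*\le\gamma$.

**Proof:** The finitely many lengths are integer multiples of some rational $\gamma$. Replace an edge of length $s\gamma$ by a path of $s$ edges. The inner facilities of this path can be placed at consecutive distances at most $\gamma$ if and only if its ends are at distance at most $s\gamma$. Together with Lemma 2.1, this gives a reduction in time $O(L)$.

The reduction consists of local replacements and can also be carried out in logarithmic space. The feasibility problem is P-hard [5]. Conversely, the displayed problem is a linear feasibility problem with fixed coefficients and size linear in that of $H$. Q.E.D.

**Remark 2.1.** For Euclidean distances in the plane, take $o=0$ and the old facilities $(-1,0)$, $(0,-1)$, $(3/5,4/5)$. Then $u_i=-a_i$, $\varphi_i(z)=u_i\cdot z$ and $\mu=(3,4,5)$ form a rational junction. The reduction uses only rational numbers in this case too.

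## 3. Special Cases

We now regard the old facilities as given, beginning with rectilinear distances.

Call a set in $\mathbb R^d$ *crossed* if there are three distinct coordinates, with one threshold for each, that have the following property. For any two of the three coordinates, each of the four open quadrants determined by their thresholds contains the projection of a point of the set. A planar set is never crossed.

The next lemma is essentially contained in the theory of Buneman complexes and injective hulls [6]. We give a direct proof.

**Lemma 3.1.** Let distances be rectilinear, and let $V$ be a finite family of points that is not crossed. Suppose that $r_u+r_v\ge\|u-v\|$ for all $u,v\in V$. Then there is a point $x$ with $\|x-v\|\le r_v$ for all $v\in V$ such that $V\cup\{x\}$ is not crossed.

**Proof:** Let $x$ minimize $\max_v(\|x-v\|-r_v)$, and suppose that the minimum $t$ is positive. By the optimality condition for a maximum of convex functions, $x$ minimizes $\sum_v\nu_v\|x-v\|$ for a probability vector $\nu$ whose support $W$ consists of points attaining the maximum. Each open half-space $\{z^l>x^l\}$ or $\{z^l<x^l\}$ therefore has mass at most $1/2$.

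Fix $v\in W$. Intersect $W$ with each of these half-spaces that contains $v$, and keep the distinct maximal sets so obtained. They come from different coordinates. Any two of them share $v$, neither contains the other, and their union has mass less than $1$. Three of them would make $V$ crossed, with thresholds moved slightly from $x$ toward $v$.

Hence there are at most two, and some $u\in W$ belongs to none. In every coordinate, $x$ then lies between $u$ and $v$. This gives $\|u-v\|=r_u+r_v+2t$, a contradiction. So the balls have a common point.

Among their common points, choose $x$ to minimize $\sum_v\|x-v\|$. Suppose that $V\cup\{x\}$ is crossed, and perturb the thresholds so that no point lies on them. Since $V$ is not crossed, some quadrant contains $x$ and no point of $V$. Move $x$ toward both thresholds of this quadrant by the same small amount. Every $v\in V$ lies beyond at least one of them, so no distance increases. The opposite quadrant contains a point of $V$, whose distance decreases. This contradicts the choice of $x$. Q.E.D.

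**Theorem 3.1.** For rectilinear distances in $\mathbb R^d$, a finite set $A$ is path-determined if and only if it is not crossed. A crossed set is exactly universal, with rational weights if it is rational.

**Proof:** Suppose that $A$ is not crossed and that (1.2) holds. Place the new facilities one at a time, keeping the placed family uncrossed and keeping $\|x_p-x_q\|\le P(p,q)$ within it. For the next facility $p$, apply Lemma 3.1 with the radii $P(p,q)$, replacing infinite radii by large numbers. The triangle inequality for $P$ supplies its hypothesis. The result solves (1.1).

Now suppose that $A$ is crossed in coordinates $1,2,3$, with thresholds $o^1,o^2,o^3$, which may be taken rational. Consider the sign vectors

$$s_1=(1,1,1),\quad s_2=(1,-1,-1),\quad s_3=(-1,1,-1),\quad s_4=(-1,-1,1). \tag{3.1}$$

Fix $i$. For each pair of the three coordinates, choose $a\in A$ such that $o^l-a^l$ has sign $s_i^l$ in both. Let $b_i$ be the coordinatewise median of the three chosen points. Then $o^l-b_i^l$ has sign $s_i^l$ for $l=1,2,3$.

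For $l>3$, order the four numbers $b_i^l$ and let $o^l$ be the second. Put $s_i^l=1$ for the first two and $s_i^l=-1$ for the last two. Let $U$ be the span of the first three coordinate vectors, and set

$$\varphi_i(z)=\sum_{l=1}^d s_i^lz^l,\qquad \mu_i=1,\qquad u_i=(s_i^1,s_i^2,s_i^3,0,\dots,0).$$

This is a flat junction at $b_1,\dots,b_4$.

If $b_i\notin A$, represent it by a new facility. Join this facility to the three points that define $b_i$, with lengths equal to their distances from $b_i$. For these three points, a coordinatewise comparison gives

$$\sum_a\|x-a\|\ge\sum_a\|b_i-a\|+\|x-b_i\| .$$

The facility can be placed at $b_i$, and in every placement of cost at most $1+\varepsilon$ it lies within $O(\varepsilon)$ of $b_i$. This adds only $O(\varepsilon)$ to the error on each anchor edge. The proof of Theorem 2.1 therefore shows that $A$ is exactly universal.

Finally, take the unsolvable star at $b_1,\dots,b_4$ from that proof. Add edges of the true lengths between all points of $A\cup\{b_1,\dots,b_4\}$, regarding the $b_i\notin A$ as new facilities. Conditions (1.2) hold, but each $b_i$ is forced to its own position, so (1.1) is unsolvable. Q.E.D.

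A crossed set has at least four points, and the four points (3.1) are crossed. Thus Corollary 2.1 applies to rectilinear three-space with four old facilities, whereas any three old facilities are path-determined.

For other norms, a *median* of three points $a_1,a_2,a_3$ is a point $x$ such that $\|a_i-x\|+\|x-a_j\|=\|a_i-a_j\|$ for all $i\ne j$.

**Theorem 3.2.** Let the norm be either $\ell_p$ on $\mathbb R^d$ with $1<p<\infty$, or a planar norm whose ball is not a parallelogram. A finite set $A$ is path-determined if and only if every three of its points have a median. For $\ell_p$, this means that $A$ is collinear. Every other finite set is universal. For a polygonal ball it is exactly universal, with rational weights if the polygon and $A$ are rational.

**Proof:** Suppose that $a_1,a_2,a_3$ have no median. Define $r_i\ge0$ by $r_i+r_j=\|a_i-a_j\|$. For $s\in\mathbb R^3$, let

$$t(s)=\min_x\max_i\,(\|x-a_i\|-s_i),$$

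and let $x(s)$ be a minimizer. Then $t(r)>0$. Restrict $s$ by $|s_i-r_i|<t(r)/2$, so that $t(s)>t(r)/2$.

On the segment $[a_i,a_j]$ there is a point at which terms $i$ and $j$ are both less than $t(r)/2$. If the third term were below $t(s)$ at $x(s)$, a small move toward that point would improve $x(s)$. Hence

$$\|x(s)-a_i\|=s_i+t(s)>r_i\quad\text{for } i=1,2,3. \tag{3.2}$$

For $\ell_p$, take $o=x(r)$. The gradient of the norm is locally Hölder continuous away from $0$, with exponent $\min(1,p-1)$.

In the planar case, consider the Lipschitz map

$$x\mapsto\big(\|x-a_1\|-\|x-a_3\|,\ \|x-a_2\|-\|x-a_3\|\big).$$

By (3.2), it maps the points $x(s)$ onto an open set, so they do not form a null set. Choose $o=x(s)$ at which all three distance functions have second-order expansions.

In either case, let $\varphi_i$ be the gradient of the norm at $u_i=o-a_i$. By optimality, $0$ is a convex combination of the $\varphi_i$. No two are opposite, since $\varphi_i=-\varphi_j$ would give

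$$\|u_i\|+\|u_j\|=\varphi_i(a_j-a_i)\le r_i+r_j,$$

contrary to (3.2). As each $\varphi_i$ has dual norm $1$, all three coefficients are positive and the rank is $2$. We have a junction with $U=\mathbb R^d$, and Theorem 2.1 applies. For a polygon, the three distance functions are affine near $o$. The junction is then flat, and $o$ may be moved to a rational point.

Conversely, suppose that all triples of $A$ have medians. It suffices to put $A$ in an isometrically embedded tree, because the separation conditions are sufficient on trees [9]. For $\ell_p$, strict convexity shows that $A$ is collinear.

In the plane we use the following fact. If $u,v$ are unit vectors and $\|su+tv\|=s+t$ for some $s,t>0$, then the segment $[u,v]$ lies on the unit circle. There are two cases.

(i) *In every triple, one point is a median.* By Menger's theorem [16], either $A$ is isometric to a subset of a line, or it consists of four points $a,b,c,e$ with

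$$\|a-b\|=\|c-e\|=s,\quad \|b-c\|=\|e-a\|=t,\quad \|a-c\|=\|b-e\|=s+t .$$

In the second case, put $u=(b-a)/s$ and $v=(c-b)/t$. Then $\|u+v\|=2$. A linear function of dual norm $1$ that takes the value $s+t$ at $e-b$ takes the values $-1$ at $u$ and $1$ at $v$. Thus $\|u-v\|=2$ as well. The four segments $[\pm u,\pm v]$ then lie on the unit circle, so the ball is a parallelogram, which is excluded. In the first case, the polygonal path through $A$ in its linear order is isometric to an interval.

(ii) *Some triple $a_1,a_2,a_3$ has a median distinct from its members.* Translate this median to $0$, and put $v_i=a_i/\|a_i\|$. The six segments $[v_i,-v_j]$, $i\ne j$, form a connected symmetric subset of the unit circle, hence the whole circle. The ball is therefore a hexagon with vertices $v_1,-v_3,v_2,-v_1,v_3,-v_2$ in cyclic order. The three rays through the $v_i$ form an isometrically embedded tree.

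Suppose that some $a\in A$ lies off these rays. After renumbering, $a\in\operatorname{cone}(v_1,-v_3)$. Let $x$ be a median of $a_2,a_3,a$. Since $a_2-a_3$ is interior to $\operatorname{cone}(v_2,-v_3)$, both $a_2-x$ and $x-a_3$ lie in that cone. It follows that $x\in\operatorname{cone}(v_2,v_3)$, so $x\ne a$.

If $x=a_2$, then $a\in a_2+\operatorname{cone}(v_2,-v_3)$. If $x=a_3$, then $a\in a_3+\operatorname{cone}(v_3,-v_2)$. Neither set meets $\operatorname{cone}(v_1,-v_3)$.

So $x$ differs from all three points, and by the argument above their directions from $x$ are alternate vertices of the hexagon. Either $x=0$ and $a$ is on the ray through $v_1$, or $x=a_2+a_3$ and $a-x$ has direction $-v_1$. The latter puts $a$ in $\operatorname{cone}(v_2,v_3)$. Both are impossible, so $A$ lies on the three rays. Q.E.D.

We finally turn to running times independent of the magnitudes of the data, as sought in [11]. For a fixed rational polyhedral norm, only the column of $\lambda$ in the linear program for (P1) has coefficients depending on the data. The methods of [18] then give a strongly polynomial algorithm. The situation changes when the norm is part of the input. As usual, "strongly polynomial" includes polynomial bounds on the sizes of intermediate numbers.

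**Theorem 3.3.** Let a planar norm be given in the input as the maximum of the absolute values of finitely many rational linear functions. Whether $\lambda^*\le\lambda$ can be decided in strongly polynomial time if and only if the feasibility of linear programs with integer data can be. This remains true with three fixed old facilities, no fixed costs and no distance bounds.

**Proof:** One direction holds because (1.1) is a system of linear inequalities.

For the other, consider $Mz=b,\ z\ge0$. Let $R$ be the product of the numbers $1+|M_{ij}|$ and $1+|b_i|$, and let $B$ be their sum. A feasible system has a solution with $z\le R$. Put $\zeta=z/R$, and write its rows as

$$\sum_j (M_{ij}/B)\,\zeta_j=b_i/(RB).$$

As in Lemma 2.1, this gives a system (P2) with additional equations $\xi_b=\gamma\xi_a$, where $0<\gamma\le1$. Its size is linear in the number of entries of $(M,b)$.

Let $\Theta$ consist of $0$, $1/2$, $1$ and all the numbers $1/(1+\gamma)$. Let $g$ be the least gap between distinct members of $\Theta$. Define

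$$\psi_\theta(z)=\frac{z^1+\theta z^2}{1+\theta^2},\qquad v_\theta=(1-\theta^2,\,2\theta),\qquad \|z\|=\max_{\theta\in\Theta}|\psi_\theta(z)|,$$

where $z^1,z^2$ are the coordinates of $z$. Then

$$\psi_\tau(v_\theta)=1-\frac{(\theta-\tau)^2}{1+\tau^2}.$$

This equals $1$ for $\tau=\theta$, and lies in $[0,\,1-g^2/2]$ for the other $\tau\in\Theta$. Hence

$$\|v_\theta+z\|=\psi_\theta(v_\theta+z)\quad\text{whenever }\|z\|\le g^2/4. \tag{3.3}$$

A flat junction is given by $o=0$, $U=\mathbb R^2$, $a_i=-u_i$ and

$$(u_i)=(v_0,\,v_1,\,-v_{1/2}),\qquad (\varphi_i)=(\psi_0,\,\psi_1,\,-\psi_{1/2}),\qquad (\mu_i)=(1,\,2,\,5/2).$$

Apply S1–S4 with $\eta=0$. In a placement of cost at most $1$, every post $p$ has $z_p=0$, because $\varphi_1$ and $\varphi_2$ are independent.

For an equation $\xi_b=\gamma\xi_a$, put $\theta=1/(1+\gamma)$. Create a facility $q$ with label $0$, and impose $y_1(q)=\xi_a$ and $y_{-2}(q)=\xi_b$ by wires. Join $q$ to posts with labels $v_\theta$ and $-v_\theta$ by edges of length $\rho$. These edges force $|\sigma\psi_\theta(z_q)\pm1|\le1$, that is,

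$$0=(1+\theta^2)\psi_\theta(z_q)=(1-\theta)y_1(q)+\theta y_2(q).$$

This is the required equation. Conversely, when the equation holds, (3.3) shows that both edges are satisfied for small $\sigma$.

The norm is at most the Euclidean norm. All labels, and all vectors $z_p$ in the placement built from a solution, have Euclidean length bounded by an absolute constant. By (3.3), it is enough to take $\rho=\sigma=\kappa g^2$ for a small absolute constant $\kappa$. Then $\lambda^*\le1$ if and only if the given system is feasible. The construction takes polynomially many arithmetic operations in the number of entries, on numbers of polynomial size. Q.E.D.

## 4. Numerical Example

Take rectilinear distances in $\mathbb R^3$ and the old facilities $a_i=-100s_i$, with $s_i$ as in (3.1). Any two are at distance $400$. For one new facility joined to all four with unit weights, the separation conditions give only $\lambda^*\ge200$. However,

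$$\|x-a_i\|\ge300+s_i\cdot x,$$

with equality in the cube $[-100,100]^3$, and the $s_i$ sum to zero. So $\lambda^*=300$. For the same reason, four edges of lengths $300+s_i\cdot x$ fix a post at any chosen point $x$ of the cube.

To exhibit a wire, use the walk $1,-2,3,-1,2,-3$. Its directions already sum to zero, so the indices $\pm4$ need not be visited. With steps $\pm10s_i$, the bounds of S3 confine the five inner facilities to the lines

$$
\begin{aligned}
q_1&=(10,\ 10+t_1,\ 10+t_1), & q_2&=(-t_2,\ 20+t_2,\ 20),\\
q_3&=(-10-t_3,\ 30,\ 10-t_3), & q_4&=(-20,\ 20-t_4,\ -t_4),\\
q_5&=(-10+t_5,\ 10-t_5,\ -10). &&
\end{aligned}
$$

Let the ends be $p=(X,Y,Z)$ and $q=(X',Y',Z')$, and give all six links length $30$. When all the parameters lie in $[-2,2]$, we have

$$
\begin{aligned}
\|q_1-p\|&=30+2t_1-(X+Y+Z),\\
\|q_{s+1}-q_s\|&=30+2t_{s+1}-2t_s\qquad(s=1,\dots,4),\\
\|q-q_5\|&=30+(X'-Y'+Z')-2t_5 .
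\end{aligned}
$$

The links therefore require

$$X'-Y'+Z'\le2t_5\le2t_4\le\dots\le2t_1\le X+Y+Z .$$

For $p,q\in[-1,1]^3$, the inner facilities can be placed exactly when $X'-Y'+Z'\le X+Y+Z$. The wire thus compares two different signed sums of coordinates. In the rectilinear plane, the sums $X+Y$ and $X-Y$ can never be compared in this way, and this independence is what permits the decomposition in [11].
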